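# Sharp Causal Bounds from Partially Observed Experiments: A Switching Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials often record only some of the covariates on which a treatment decision will depend. Joshi, Zhang and Bareinboim combined two such trials with a confounded observational study to obtain a four-term lower bound on the treatment effect. Their main theorem says that this bound is valid and sharp. This paper gives a short proof. The errors of the four terms are the probabilities of four disjoint events, and switching one potential outcome on equal portions of these events attains the bound. The argument covers all finite domains and recovers everything the original proof establishes. The literal wording of the sharpness claim goes further than that proof. We prove the literal claim for all domains on which it is true, and refute it for all others. Finally, we give a corrected sharp bound for binary outcomes and arbitrary finite covariates.

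## 1 Introduction

A clinician may know two characteristics of a patient, while each available trial measured only one. Health records may contain both, but the treatments in those records were not randomized. The effect of treatment on such patients is then generally not identifiable, and one looks for bounds [11, 1, 14].

Joshi, Zhang and Bareinboim [9] give a closed-form lower bound for this setting (their Thm. 1) and state that it is sharp (their Thm. 2). Their sharpness proof, the only one we know of, occupies Eqs. (55)–(226) of their report. It first reduces to a canonical family of models. It then makes four constructions, one for each term of the bound, and verifies twelve feasibility inequalities and sixteen experimental marginals.

The statement needs some care. As worded, it compares the bound with all bounds computable from the full experimental distributions. The proof preserves the observational distribution and four experimental probabilities, and treats competing bounds as functions of these [9, Lem. 5(i) and Eq. (225)]. The two notions of sharpness are not equivalent.

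This paper makes three contributions. (1) We prove validity, and sharpness in the sense established in [9], for all finite domains (Thms. 1 and 2). The proof uses one construction and needs no canonical model, linear programming, or distinction between the terms. (2) We determine exactly when the literal statement holds (Thm. 3). Apart from one-point domains, **it is true if the outcome and both covariates are binary, and false otherwise**. (3) We repair the literal statement for binary outcomes, the setting of the learning algorithm in [9] (Thm. 4).

The simplified proof appears in full in Secs. 3 and 3.1 and relies on no outside result. Appendix A discusses earlier work, including the classical contingency-table move behind the switch. Appendix B proves Thms. 3 and 4.

## 2 Preliminaries

The action $X$, the outcome $Y$ and the covariates $C=(C_1,C_2)$ have finite domains $\Omega_X,\Omega_Y,\Omega_{C_1},\Omega_{C_2}$. Either covariate may be a vector. A *model* $\mathcal M$ is a structural causal model [12] with the diagram of [9, Fig. 1(a)]:

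$$C\leftarrow f_C(U),\qquad X\leftarrow f_X(C,U),\qquad Y\leftarrow f_Y(X,C,U). \tag{1}$$

The functions and the distribution of the unobserved $U$ are unrestricted. The potential outcome is $Y_x=f_Y(x,C,U)$, and $P_x$ denotes the distribution under $\mathrm{do}(x)$. We write $x$, $\neg x$, $y_x$, $\neg y_x$ for the events $X=x$, $X\ne x$, $Y_x=y$, $Y_x\neq y$, and similarly for covariates. Since $Y=Y_x$ when $X=x$, and $X$ does not affect $C$,

$$P(x,y,c_1,c_2)=P(x,y_x,c_1,c_2),\qquad P_x(y,c_1,c_2)=P(y_x,c_1,c_2). \tag{2}$$

For a *target* $(x,y,c_1,c_2)$, the quantity to be bounded is $\theta=P_x(y,c_1,c_2)$.

**Definition 1** (Data)**.** The *full data* are $P(X,Y,C_1,C_2)$ together with $P_{x'}(Y,C_1)$ and $P_{x'}(Y,C_2)$ for all $x'\in\Omega_X$. The *local data* at a target are $P(X,Y,C_1,C_2)$ together with

$$P_x(y,c_1),\quad P_x(y,\neg c_1),\quad P_x(y,c_2),\quad P_x(y,\neg c_2). \tag{3}$$

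**Definition 2** (Sharpness)**.** Fix one kind of data. A *lower bound* is a function of the target and the data that is at most $\theta$ in every model. A lower bound $l$ is *sharp* if no lower bound $l^*$ satisfies $l^*\ge l$ for all models and targets, with strict inequality for at least one model and target.

Sharpness for full data is the wording of [9, Def. 3 and Thm. 2]. Sharpness for local data is what [9, App. B.2] proves.

## 3 Partial Identification through Four Disjoint Events

The bound of [9] is $l=\max\{l_1,l_2,l_3,l_4\}$. We list each term beside the event that will account for its error:

$$
\begin{aligned}
l_1&=P(x,y,c_1,c_2), & E_1&=\{\neg x,\ y_x,\ c_1,\ c_2\},\\
l_2&=P_x(y,c_1)-P(x,y,c_1,\neg c_2)-P(\neg x,c_1,\neg c_2), & E_2&=\{\neg x,\ \neg y_x,\ c_1,\ \neg c_2\},\\
l_3&=P_x(y,c_2)-P(x,y,\neg c_1,c_2)-P(\neg x,\neg c_1,c_2), & E_3&=\{\neg x,\ \neg y_x,\ \neg c_1,\ c_2\},\\
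l_4&=P_x(y,c_1)-P_x(y,\neg c_2)+P(x,y,\neg c_1,\neg c_2), & E_4&=\{\neg x,\ y_x,\ \neg c_1,\ \neg c_2\}.
\end{aligned}
$$

**Theorem 1** (Validity)**.** *In every model, $\theta-l_i=P(E_i)$ for $i=1,\dots,4$. Hence $\theta-l=\min_i P(E_i)\ge 0$.*

*Proof.* Apply Eq. (2). In the last two lines, also substitute $\theta=P(y_x,c_1)-P(y_x,c_1,\neg c_2)$:

$$
\begin{aligned}
\theta-l_1&=P(y_x,c_1,c_2)-P(x,y_x,c_1,c_2)=P(E_1),\\
\theta-l_2&=P(\neg x,c_1,\neg c_2)-P(\neg x,y_x,c_1,\neg c_2)=P(E_2),\\
\theta-l_4&=P(y_x,\neg c_1,\neg c_2)-P(x,y_x,\neg c_1,\neg c_2)=P(E_4).
\end{aligned}
$$

Exchanging the two covariates in the second line gives $\theta-l_3=P(E_3)$. □

### 3.1 Sharpness by a Single Switch

On each $E_i$ the natural action differs from $x$, so $Y_x$ can be changed there without affecting the observational study. Changing it on equal portions of the four events also leaves the probabilities (3) intact.

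**Theorem 2** (Sharpness)**.** *For every model $\mathcal M$ and target, there is a model $\mathcal M'$ with the same local data and $\theta(\mathcal M')=l(\mathcal M)$. If $Y,C_1,C_2$ are binary, $\mathcal M'$ also has the same full data. Thus $l$ is sharp for local data on all finite domains, and for full data when $Y,C_1,C_2$ are binary.*

*Proof.* Let $\delta=\min_iP(E_i)$, which equals $\theta-l$ by Thm. 1. If $\delta=0$, take $\mathcal M'=\mathcal M$. Otherwise $E_2$ is nonempty, so there is an outcome $y'\ne y$. Append to $U$ an independent variable $W$, uniform on $[0,1]$. The events

$$F_i=E_i\cap\{W\le\delta/P(E_i)\}$$

are disjoint, are determined by $(U,W)$, and have probability $\delta$ each. Define $\mathcal M'$ by resetting $f_Y(x,\cdot)$ to $y'$ on $F_1\cup F_4$ and to $y$ on $F_2\cup F_3$, and changing nothing else. This is again a model of the form (1).

Since $X\ne x$ on every $F_i$, the observational distribution is unchanged. The probabilities $P_x(y,\cdot,\cdot)$ change by

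$$
\begin{array}{c|cc}
 & c_2 & \neg c_2\\ \hline
c_1 & -\delta & +\delta\\
\neg c_1 & +\delta & -\delta
\end{array}
\tag{4}
$$

Every row and column sums to zero, so the probabilities (3) are unchanged. The top-left entry gives $\theta(\mathcal M')=\theta(\mathcal M)-\delta=l(\mathcal M)$.

If $Y,C_1,C_2$ are binary, then (3) and $P(C_1,C_2)$ determine $P_x(Y,C_1)$ and $P_x(Y,C_2)$. No $Y_{x'}$ with $x'\ne x$ was altered, so the full data are unchanged too.

Finally, any lower bound $l^*$ computed from the preserved data satisfies $l^*(\mathcal M)=l^*(\mathcal M')\le\theta(\mathcal M')=l(\mathcal M)$. □

This completes the proof of the main theorem. For illustration, in the example of [9, Eqs. (10)–(11)] we have $\theta=0.81$, and $E_1,\dots,E_4$ have probabilities $0.405$, $0.045$, $0.045$, $0.005$. The switch with $\delta=0.005$ lowers $\theta$ to $0.805$, the bound computed there.

## 4 Partial Identification from Full Experimental Distributions

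When a variable has three or more values, the events $\neg y_x$, $\neg c_1$, $\neg c_2$ may merge values that the trials distinguish. The next example shows that this loses information.

Let $X,Y,C_1$ be binary and $C_2\in\{0,1,2\}$. Let $X$ be a fair coin with no effect on $Y$. Independently of $X$, draw $(Y,C_1,C_2)$ uniformly from

$$(0,0,0),\qquad(1,0,1),\qquad(1,1,0),\qquad(0,1,2). \tag{5}$$

At the target $(x,0,0,0)$ we have $\theta=1/4$ and $P(E_i)=1/8$ for every $i$, so $l=1/8$. However, the union bound shows that every model on these domains satisfies

$$\theta\ \ge\ P_x(Y{=}0,C_1{=}0)-P_x(Y{=}0,C_2{=}1)-P(C_1{=}0,C_2{=}2).$$

In the example the right-hand side is $1/4-0-0>l$. So $l$ is not sharp for full data. The same four points settle all the remaining domains.

**Theorem 3** (Range of full-data sharpness)**.** *The bound $l$ is sharp for full data if and only if $Y,C_1,C_2$ are all binary or one of $X,Y,C_1,C_2$ has a one-point domain.*

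For a binary outcome, the lost information is recovered by considering sets of covariate values. For $c_1\in A\subseteq\Omega_{C_1}$ and $c_2\in B\subseteq\Omega_{C_2}$, put $K=(A\times B)\setminus\{(c_1,c_2)\}$ and

$$
\begin{aligned}
l_{A,B}={}&P_x(y,C_1\in A)-P_x(y,C_2\notin B)+P(x,y,C_1\notin A,C_2\notin B)\\
&-P(x,y,C\in K)-P(\neg x,C\in K).
\end{aligned}
\tag{6}
$$

**Theorem 4** (Corrected bound)**.** *The function $L=\max\{l_1,\max_{A,B}l_{A,B}\}$ is a lower bound. If $Y$ is binary, it is sharp for full data.*

The terms $l_2,l_3,l_4$ are the cases $(A,B)=(\{c_1\},\Omega_{C_2})$, $(\Omega_{C_1},\{c_2\})$ and $(\{c_1\},\{c_2\})$. In the example above, $A=\{0\}$ and $B=\{0,2\}$ give the true value $1/4$.

## 5 Conclusions

The same four events explain why the bound of [9] holds and why it is attained. Their probabilities are the errors of its four terms, and the smallest of these is the mass to be switched. The bound is valid on all finite domains, so guarantees that use only its validity are unaffected by Thm. 3. For binary outcomes, Thm. 4 can tighten them. We do not give a closed-form sharp bound for full data when the outcome has three or more values.

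# Appendix

## A Related Work

**Causal Bounds.** The closest work is [9], to which the bound is due; its first term is Manski's [11]. The identities of Thm. 1 are rearrangements of Eqs. (76), (83), (91) and (97) of [9], and each construction in its Lem. 5 has the sign pattern (4). The simplification here is to use the error events themselves as the places where the given model is changed. Feasibility becomes automatic, the four constructions become one, and the canonical family is not needed.

Response-type linear programs [1, 14] are the usual route to sharp causal bounds. Li, Litvin and Manski [10] compute bounds numerically from trials reported one covariate at a time. Shu and Li [13] use minimum cuts to prove sharpness of bounds on probabilities of causation.

**Tables with Fixed Margins.** The full data determine the two-way margins of the three-way table $P(\neg x,Y_x,C_1,C_2)$. A $2\times2\times2$ table with fixed two-way margins can move in only one direction, with alternating signs. This observation goes back to Bartlett [2], and the move is standard in the theory of Markov bases [5]. Our switch is that move, applied to potential outcomes. The corresponding cell bounds are of the Fréchet and Bonferroni type studied by Fienberg [7].

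Cox [3] showed that several simple bounding procedures are not exact for general three-way tables, and Thm. 3 is a causal counterpart of this. The extra inequality in its proof is of the kind produced by Buzzigoli and Giusti's shuttle algorithm (see [6]). The proof of Thm. 4 adapts the augmenting-path argument of Ford and Fulkerson [8]. De Loera and Onn [4] showed that nonnegative $r\times c\times3$ tables with fixed two-way margins can represent any rational polytope. This suggests, without proving, that Thm. 4 has no equally simple analogue for ternary outcomes.

## B Proofs for Full Experimental Distributions

### B.1 Proof of the Range of Sharpness

**Theorem 3.** *The bound $l$ is sharp for full data if and only if $Y,C_1,C_2$ are all binary or one of $X,Y,C_1,C_2$ has a one-point domain.*

*Proof.* **Sufficiency.** The binary case is Thm. 2. If $X$ or $Y$ has a one-point domain, then $E_2$ is empty. If $C_1$ or $C_2$ does, then $E_4$ is empty. In either situation Thm. 1 gives $l=\theta$ in every model, so $l$ is sharp.

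**Necessity.** Suppose that all four domains have at least two values, and that one of $Y,C_1,C_2$ has at least three. Label each domain $0,1,2,\dots$ and fix the target $(x,0,0,0)$. List $Y_x,C_1,C_2$ in an order $(R,S,T)$ such that the domain of $T$ has at least three values. By Eq. (2), the full data determine the joint distribution of any two of $R,S,T$. They therefore determine

$$l_5=P(R=0,S=0)-P(R=0,T=1)-P(S=0,T\ge2).$$

We have $l_5\le\theta$ in every model, because

$$\{R=S=0\}\subseteq\{R=S=T=0\}\cup\{R=0,T=1\}\cup\{S=0,T\ge2\}.$$

Let $l^*=\max\{l,l_5\}$ at this target and $l^*=l$ at all others. Then $l^*$ is a lower bound and $l^*\ge l$.

Now take a model in which $(R,S,T)$ is read off from $U$ and is uniform on the four points (5). Let $X$ be independent of it, with $P(x)=1/2$ and no effect on $Y$. Then $\theta=l_5=1/4$.

The event $E_1$ says that $X\ne x$ and all of $R,S,T$ vanish. The events $E_2,E_3,E_4$ say, in some order, that $X\neq x$ and only $R$, only $S$, or only $T$ vanishes. Each of these four patterns occurs exactly once in (5), so $P(E_i)=1/8$ for all $i$. Thm. 1 gives $l=1/8<1/4=l^*$. □

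### B.2 Proof of the Corrected Bound

**Theorem 4.** *The function $L=\max\{l_1,\max_{A,B}l_{A,B}\}$ is a lower bound. If $Y$ is binary, it is sharp for full data.*

*Proof.* **Validity.** By Eq. (2),

$$P_x(y,C_1\in A)-P_x(y,C_2\notin B)=\theta+P(y_x,C\in K)-P(y_x,C_1\notin A,C_2\notin B).$$

Substituting this into Eq. (6) gives

$$\theta-l_{A,B}=P(\neg x,\neg y_x,C\in K)+P(\neg x,y_x,C_1\notin A,C_2\notin B)\ \ge 0. \tag{7}$$

Together with $\theta\ge l_1$, this shows $\theta\ge L$.

**Construction.** Let $\Omega_Y=\{y,y'\}$ and fix a model $\mathcal M$. For $a\in\Omega_{C_1}$ and $b\in\Omega_{C_2}$, put $m(a,b)=P(\neg x,a,b)$. Consider the matrices $q$ with $0\le q\le m$ that have the same row and column sums as the matrix $P(\neg x,y_x,a,b)$. They form a nonempty compact set. Choose one that minimizes $q(c_1,c_2)$.

Append an independent uniform $W$ to $U$. On each event $\{\neg x,a,b\}$ with $m(a,b)>0$, reset $f_Y(x,\cdot)$ to $y$ if $W\le q(a,b)/m(a,b)$, and to $y'$ otherwise. The resulting model $\mathcal M'$ has $P(\neg x,y_x,a,b)=q(a,b)$.

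The observational distribution and all $Y_{x'}$ with $x'\ne x$ are unchanged. The conditions on row and column sums preserve every $P_x(y,C_1=a)$ and $P_x(y,C_2=b)$. Subtracting these from $P(C_1=a)$ and $P(C_2=b)$ gives the corresponding probabilities for $y'$. Hence $\mathcal M'$ and $\mathcal M$ have the same full data.

**Attainment.** If $q(c_1,c_2)=0$, then $\theta(\mathcal M')=l_1$ by Thm. 1. Otherwise, form a directed graph on the disjoint union of $\Omega_{C_1}$ and $\Omega_{C_2}$. For each cell $(a,b)\ne(c_1,c_2)$, draw an arc $a\to b$ if $q(a,b)<m(a,b)$, and an arc $b\to a$ if $q(a,b)>0$.

Suppose there were a simple directed path from $c_1$ to $c_2$. Add $\varepsilon$ to $q(a,b)$ for each of its arcs $a\to b$. Subtract $\varepsilon$ for each of its arcs $b\to a$, and also at $(c_1,c_2)$. This preserves all row and column sums, and preserves $0\le q\le m$ for small $\varepsilon>0$, contradicting minimality.

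Let $A$ consist of the values of $C_1$ reachable from $c_1$, and let $B$ consist of the values of $C_2$ not reachable from $c_1$. Then $c_1\in A$ and $c_2\in B$. No arc leaves the reachable set, so $q=m$ on $K$, and $q(a,b)=0$ whenever $a\notin A$ and $b\notin B$. Both terms on the right of Eq. (7) therefore vanish in $\mathcal M'$, and $\theta(\mathcal M')=l_{A,B}$.

In either case $\theta(\mathcal M')\le L(\mathcal M)$. Every lower bound $l^*$ from the full data thus satisfies $l^*(\mathcal M)=l^*(\mathcal M')\le\theta(\mathcal M')\le L(\mathcal M)$. □
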